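# Regularization by noise and generic optimal strategies for bilevel dynamic problems with bounded controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bilevel dynamic problems in which both players choose control functions and no convexity is assumed. The control sets are arbitrary compact sets, the leader's having at least two points. The data are smooth in the state and in the leader's control, the dynamics are affine in the follower's control $v$, and the two controls appear in separate terms. We add a term $\sigma(t)\cdot v$ to the follower's running cost, where $\sigma$ is a sufficiently irregular continuous path. Almost every path qualifies, and $\sigma$ may be arbitrarily small. The flow of the follower's extremals, including bang-bang ones, is then smooth for every control of the leader. For every such $\sigma$ and an open dense set of further perturbations of the costs, we prove that at each optimal strategy the follower has finitely many optimal responses, all nondegenerate, and that a maximum principle holds in normal form. Partial calmness also holds once the follower is restricted to extremals. No constraint qualification is assumed. For a residual set of perturbations there is exactly one optimal strategy.

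**Key words.** bilevel dynamic problems, maximum principle, partial calmness, generic properties, regularization by noise

**AMS subject classifications.** 49K15, 49K40, 91A65

## 1. Introduction

A leader and a follower steer the system
$$\dot x(t)=\phi(t,x(t),u(t),v(t))\quad\text{a.e. on }[0,1],\qquad x(0)=x^0\in\mathbb R^d .$$
The leader announces a control $u$ from the set $\mathcal U$ of measurable functions with values in $U\subset\mathbb R^n$. The follower answers with a solution, called a *response*, of
$$P_2(u)\qquad \min\ J_2=\int_0^1G(t,x,u,v)\,dt+g(x(1))\quad\text{over } v(t)\in W\subset\mathbb R^m .$$
Let $V(u)$ be the value of this problem. Ties are broken in favor of the leader, whose problem is
$$P_1\qquad \min\ J_1=\int_0^1F(t,x,u,v)\,dt+f(x(1))\quad\text{over }u\in\mathcal U\text{ and all responses }(x,v).$$
An *optimal strategy* is a global solution of $P_1$.

Chen and Cruz [6] obtained necessary conditions by replacing $P_2(u)$ with its Hamiltonian system. This requires that the system be smooth and that its solutions be optimal. Ye [22] sought conditions that allow both nonconvexity and control bounds. She obtained them under *partial calmness*, the hypothesis that $J_2-V(u)$ is an exact penalty. Such hypotheses concern the unknown solution, and they remain a central difficulty in bilevel control; see [17] and, for a recent instance, [7]. One would like to know whether a normal maximum principle holds for typical problems without them.

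For static problems, Mirrlees [18] proposed conditions with one multiplier for the follower's stationarity equation and one for each competing response. Ye and Zhu [23] developed this into the combined program, in which the gap is penalized only among the follower's stationary points. When the leader chooses one real number, the generic structure of the problem is known (Jongen and Shikhman [15], Bressan and Jiang [4]), and the combined program is generically partially calm (Ke, Yao, Ye, and Zhang [16]). In any finite dimension, Bai, Yao, Ye, and Zhang [1] obtain optimality conditions by assuming nondegeneracy and a directional inequality at the solution. Jiang, He, Hong, and Zhang [14] show that nondegeneracy is typical at almost every decision of the leader, but not at every decision. This leaves out the optimal decision, which tends to be an exceptional one.

The dynamic problem presents two further obstacles. Control bounds make the follower's Hamiltonian vector field nonsmooth, and often discontinuous. Moreover, the follower's problem depends on an infinite-dimensional parameter, so counting dimensions bounds neither its degeneracy nor its number of solutions. This paper overcomes both obstacles under the following standing assumptions. Smooth means $C^\infty$.

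**(A1)** $U$ and $W$ are nonempty compact sets, and $U$ has at least two points.

**(A2)** The data have the form
$$\begin{aligned}\phi&=\phi_0(t,x,u)+\phi_1(t,x)v,\\ G&=G_0(t,x,u)+G_1(t,x)\cdot v+G_2(v),\\ F&=F_0(t,x,u)+F_1(t,x)\cdot v+F_2(v).\end{aligned}\tag{1}$$
The functions $\phi_0,G_0,F_0$ are measurable in $t$ and smooth in $(x,u)$. They and their $(x,u)$-derivatives are bounded on bounded sets. The functions $\phi_1,G_1,F_1,f,g$ are smooth, and $G_2,F_2$ are continuous.

**(A3)** $|\phi|\le C(1+|x|)$ for $u\in U$ and $v\in W$.

The control sets may be boxes or finite sets. We perturb only the costs. A continuous path $\sigma:[0,1]\to\mathbb R^m$ is called *regularizing* if
$$\sup_{0\le t\le1}\Big|\int_0^te^{i\lambda\cdot\sigma(r)}dr\Big|=O(|\lambda|^{-k})\quad\text{as }|\lambda|\to\infty,\ \text{for every }k.\tag{2}$$
Almost every continuous path, in the sense of prevalence [12], is regularizing (Lemma 2.1). In particular such paths are dense in the uniform norm. **We fix a regularizing path $\sigma$.**

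Choose $R\ge1$ so that all admissible trajectories stay in $|x|<R$. Let $\mathbb T=\mathbb R^d/(10R\,\mathbb Z)^d$, and regard functions on $\mathbb T$ as periodic functions on $\mathbb R^d$. Let $\mathcal H^s$ be the Sobolev space of order $s$ on $\mathbb T$, and put
$$X=L^2([0,1],\mathbb R^n)\times\mathbb R^d,\qquad \mathcal P=C^\infty(\mathbb T)\times\bigcap_sL^2([0,1],\mathcal H^s)^n\times\mathbb R\times X .$$
The space $\mathcal P$ is a Fréchet space. For $\pi=(h,b,\rho,\ell)\in\mathcal P$, the problem $P_1(\pi)$ has the costs
$$\begin{aligned}&J_2+\int_0^1[\sigma(t)\cdot v+b(t,x)\cdot u]\,dt+h(x(1)),\\ &J_1+\rho\|\xi\|^2+\langle\ell,\xi\rangle,\qquad \xi=(u,x(1))\in X .\end{aligned}\tag{3}$$
Its value is denoted by $\operatorname{val}(\pi)$. Once $\pi$ is given, we absorb its components into $G_0,g,F_0,f$, and we include $\sigma\cdot v$ in $G$. The set $\mathcal U$ carries the $L^2$ metric.

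Our main result is Theorem 4.1. For $\pi$ in an open dense subset of $\mathcal P$, the follower has finitely many responses at every optimal strategy, and all are nondegenerate. A normal maximum principle of Mirrlees type holds, and the combined program is partially calm. For $\pi$ in a residual subset, an optimal strategy exists and is unique. The theorem does not cover $\sigma=0$, terms containing both $u$ and $v$, or constraints on the state.

Several tools come from other subjects. The smoothing of discontinuous systems by dither is classical [25]. Its pathwise form is due to Catellier and Gubinelli [5], and paths that produce smooth flows were studied by Harang and Perkowski [11] and Galeati and Gubinelli [8]. We adapt their method to the Pontryagin system. Generic existence through variational principles follows Ioffe and Zaslavski [13]; see [9] for sup-inf problems. Lemmas 3.4 and 3.5 use Tougeron's idea of infinite codimension [20] and Boardman's Jacobian extensions [2]. The step that replaces transversality in the leader's variable is Lemma 3.6.

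Section 2 proves that the extremal flow is smooth and reduces the follower's problem to a finite-dimensional one. Section 3 removes degenerate responses at the leader's optimum. Section 4 contains the main theorem and an example in which the number of responses is arbitrarily large.

## 2. Differentiability of the extremal flow

We begin by constructing regularizing paths; compare [8, 11].

**Lemma 2.1.** *Let $\beta_{j,i}$ be independent random vectors in $\mathbb R^m$ with a common smooth, compactly supported density. Let $s_j$ be the piecewise linear function with $s_j(i2^{-j})=\beta_{j,i}$. For every continuous $\sigma_0$ and every $\varepsilon>0$, the path $\sigma=\sigma_0+\varepsilon\sum_{j\ge1}j^{-2}s_j$ is almost surely regularizing.*

*Proof.* Let $I(t,\lambda)$ be the integral in (2), and let $\chi$ be the characteristic function of $\beta_{j,i}$. If $|r-r'|>2^{1-j}$, then $s_j(r)$ contains, with weight at least $1/2$, a variable that does not occur in $s_j(r')$. Writing $|I|^2$ as a double integral gives
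$$\mathbb E|I(t,\lambda)|^2\le 2^{2-j}+\sup\{|\chi(\lambda')|:|\lambda'|\ge\varepsilon|\lambda|/(2j^2)\}.$$
With $j=\lceil|\lambda|^{1/4}\rceil$, the right side decays faster than any power of $|\lambda|$. Hence $\iint(1+|\lambda|)^k|I|^2dt\,d\lambda$ is almost surely finite for every $k$. Since $I$ is bounded and Lipschitz, this integral is at least $c_k(1+|\lambda|)^k|I(t,\lambda)|^{m+3}$ for each $(t,\lambda)$, with $c_k>0$. This gives (2). ∎

An *arc* is an absolutely continuous function on $[0,1]$.

**Lemma 2.2.** *Let $a$ and $q$ be arcs in $\mathbb R$ and $\mathbb R^m$, and let $\kappa$ be a bounded Borel function with compact support. For $s<t$, the estimate*
$$\Big|\int_s^ta(r)\,\partial^\alpha\kappa(q(r)-\sigma(r))\,dr\Big|\le C_\alpha(\|a\|_\infty+\|\dot a\|_1)(1+\|\dot q\|_1)\|\kappa\|_{L^1}(t-s)^{3/4}\tag{4}$$
*holds for $\alpha=0$, and for all $\alpha$ if $\kappa$ is smooth. In particular $q-\sigma$ spends zero time in any Lebesgue null set.*

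*Proof.* The image under $\sigma$ of Lebesgue measure on $[s,t]$ has Fourier transform bounded by both $t-s$ and $C_k(1+|\lambda|)^{-k}$. It therefore has a smooth density $L_t$ with $\|\partial^\alpha L_t\|_\infty\le C_\alpha(t-s)^{3/4}$. For smooth $\kappa$, the chain rule gives
$$\int_s^ta\,\kappa(q-\sigma)\,dr=a(t)(\kappa*L_t)(q(t))-\int_s^t\big[\dot a\,(\kappa*L_r)(q)+a\,(\kappa*\nabla L_r)(q)\cdot\dot q\big]dr .$$
Both sides are continuous under bounded pointwise convergence of functions $\kappa$ supported in a fixed ball. The identity thus extends to Borel $\kappa$, and it gives (4) for $\alpha=0$. For other $\alpha$, apply it to $\partial^\alpha\kappa$ and move the derivatives onto $L_r$. The last assertion follows by taking indicator functions. ∎

For a continuous path $Y$, let
$$[Y]=\sup\Big(\sum_i|Y(t_{i+1})-Y(t_i)|^{4/3}\Big)^{3/4},\qquad\|Y\|_*=\|Y\|_\infty+[Y],$$
where the supremum is over partitions. The seminorm $[Y]$ is bounded by the total variation and by the $3/4$-Hölder constant.

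We use the following facts about Young's integral [24]. If $[Y]$ and $[M]$ are finite, the Riemann–Stieltjes integral $\int dM\,Y$ exists, obeys integration by parts, and satisfies $\|\int_0^\cdot dM\,Y\|_*\le C[M]\|Y\|_*$. It is continuous under uniform convergence with bounded seminorms. Splitting $[0,1]$ into intervals on which $[M]$ is small shows that the linear equation $dY=dM\,Y+d\Gamma$ has a unique solution for each $Y(0)$, with
$$\|Y\|_*\le C(|Y(0)|+[\Gamma]).\tag{5}$$
Here $C$ depends only on a bound for $[M]$.

We cut off the unperturbed data smoothly for large $|x|$ and $|u|$. This does not change the problem. Write $z=(x,p)$ and $\mathbb J(x,p)=(p,-x)$, and define
$$H_0(t,z,u)=p\cdot\phi_0-G_0,\qquad q(t,z)=\phi_1^\top p-G_1,\qquad K(q)=\max_{v\in W}\{q\cdot v-G_2(v)\}.$$
The follower's Hamiltonian is $H_2=H_0+K(q(t,z)-\sigma(t))$. Let $\nu(q)$ be a Borel selection of the maximizers defining $K$. The function $K$ is convex and Lipschitz. Wherever it is differentiable, the maximizer is unique and equals $\nabla K$.

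A *characteristic* for $u$ is an arc satisfying
$$\dot z=\mathbb J\big[\nabla_zH_0(t,z,u)+D_zq(t,z)^\top v\big],\qquad v=\nu(q(t,z)-\sigma(t))\quad\text{a.e.}\tag{6}$$
Let $\widehat F(t,z,u)$ denote $F$ evaluated at this $v$. It is convenient to allow all $u\in L^2$ in (6).

We also allow *mixtures* of $u\in\mathcal U$ with $u_1,\dots,u_l\in\mathcal U$. Given weights $s_i\ge0$ with sum at most one, we replace $H_0(t,z,u)$ by
$$\Big(1-\sum s_i\Big)H_0(t,z,u)+\sum s_iH_0(t,z,u_i),$$
and treat $F_0$ and $G_0$ in the same way. For two controls $u,u'$, the symbol $\Delta$ denotes the value of an expression at $u'(t)$ minus its value at $u(t)$.

**Theorem 2.3.** *For every control or mixture and every $z^0$, there is exactly one characteristic with $z(0)=z^0$. Put $\Phi(u,z^0)=(z(1),\int F\,dt,\int G\,dt)$.*

(i) *$\Phi$ is smooth in $z^0$. On bounded subsets of $L^2\times\mathbb R^{2d}$, each $\partial^\alpha_{z^0}\Phi$ has bounded $C^{1,1}$ norm, locally uniformly in $\pi$, and depends continuously on $\pi$ in the uniform norm. The same holds for the backward flow.*

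(ii) *For mixtures, $\Phi$ is smooth in $z^0$ and the weights, with bounds independent of the controls in $\mathcal U$ and locally uniform in $\pi$. It is continuous in the controls and in $\pi$. For each mixture there are $u^j\in\mathcal U$ whose maps $\Phi(u^j,\cdot)$ converge to that of the mixture in $C^\infty_{\rm loc}$, with $\limsup\|u^j-u\|^2\le(\operatorname{diam}U)^2\sum s_i$.*

(iii) *Along a characteristic, the paths*
$$M(t)=\nabla_e^2\Big|_{e=0}\int_0^tH_2(r,z(r)+e,u(r))\,dr,\qquad \Gamma(t)=\nabla_e\Big|_{e=0}\int_0^t\widehat F(r,z(r)+e,u(r))\,dr$$
*are well defined and continuous, and $[M],[\Gamma]<\infty$. Let $z^0$ depend smoothly on $s$, mix $u$ with $u'$ with weight $s$, and let $\delta$ denote the derivative at $s=0$. Then*
$$d\,\delta z=\mathbb J(dM\,\delta z+\nabla_z\Delta H_0\,dt),\tag{7}$$
$$\delta\!\int F\,dt=\int\delta z\cdot d\Gamma+\int\Delta F_0\,dt,\qquad \delta\!\int G\,dt=p\cdot\delta x\Big|_0^1-\int\Delta H_0\,dt.\tag{8}$$

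*Proof. Step 1.* Append the two running costs to $z$, and call the result $Z$. Along characteristics, $G=p\cdot\dot x-H_2$. The equation for $Z$ thus has the form
$$\dot Z=\Xi(t,Z):=\Xi_0(t,Z,u(t))+a(t,Z)\,\kappa(q(t,z)-\sigma(t)),$$
where $a$ is a smooth matrix and $\kappa=(\nu,K,F_2\circ\nu)$. For bounded $Z$ and $\|u\|_2$, the $Z$-derivatives of $\Xi_0$ are bounded in $L^1$. Their first $u$-derivatives are bounded in $L^2$, and their second $u$-derivatives in $L^\infty$.

Let $\kappa_\varepsilon$ be a mollification of $\kappa$, with corresponding field $\Xi^\varepsilon$ and solution $Z^\varepsilon$. Since $\nu$ is bounded, Gronwall's inequality bounds all solutions with bounded initial values, uniformly in $\varepsilon\le1$. Their derivatives are dominated by an integrable function. We may therefore cut off $\kappa$ outside a large ball.

Every $Z$-derivative of $a\,\kappa_\varepsilon(q-\sigma)$ is a finite sum of smooth functions of $(t,Z)$ times derivatives of $\kappa_\varepsilon$. By Lemma 2.2, for arcs $Z$ in a bounded subset of $W^{1,1}$,
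$$\Big[\int_0^\cdot D_Z^j\Xi^\varepsilon(r,Z(r))\,dr\Big]\le C_j,\qquad \Big[\int_0^\cdot(\Xi-\Xi^\varepsilon)(r,Z(r))\,dr\Big]\le C\|\kappa-\kappa_\varepsilon\|_{L^1}.\tag{9}$$

*Step 2.* For such an arc $Z$, put $Y=Z-Z^\varepsilon$. Then
$$\Xi(t,Z)-\Xi^\varepsilon(t,Z^\varepsilon)=\Big(\int_0^1D_Z\Xi^\varepsilon(t,Z^\varepsilon+\theta Y)\,d\theta\Big)Y+(\Xi-\Xi^\varepsilon)(t,Z).\tag{10}$$
If $Z$ is a solution with the same initial value, (5) and (9) give $\|Z-Z^\varepsilon\|_*\le C\|\kappa-\kappa_\varepsilon\|_{L^1}$. This proves uniqueness.

Applied to two mollifications, the same argument shows that $Z^\varepsilon$ is Cauchy for $\|\cdot\|_*$. Its limit is an arc. By (9), (10), and Young's inequality, the limit solves the equation. These arguments apply equally to mixtures and to the backward flow.

*Step 3.* Differentiate $Z^\varepsilon$ any number of times in $z^0$ and the weights, and $i\le2$ times in a direction $u^1\in L^2$. The derivative solves a linear equation with coefficient path $\int_0^\cdot D_Z\Xi^\varepsilon dr$. Its forcing term is a sum of integrals of products of lower-order derivatives. The integrators are the first paths in (9) and primitives of $u$-derivatives of $D_Z^j\Xi_0$ applied to $u^1$.

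By induction, Young's inequality and (5) bound the derivative in $\|\cdot\|_*$ by $C\|u^1\|_2^i$, with $C$ independent of $\varepsilon$. A derivative in a direction of $\mathcal P$ is bounded in the same way by a continuous seminorm of that direction. Passing to the uniform limit proves (i) and the regularity assertions in (ii).

To approximate a mixture, divide $[0,1]$ into $j$ equal intervals and use each control on the prescribed fraction of every interval. For fixed $\varepsilon$, the resulting solutions converge by Gronwall's inequality. Step 2 removes $\varepsilon$, and the derivative bounds give convergence in $C^\infty_{\rm loc}$.

*Step 4.* Consider the mollified versions of the two integrals in (iii), taken along $Z^\varepsilon$. By Lemma 2.2, each of their $e$-derivatives has bounded norm $\|\cdot\|_*$. The integrals converge uniformly as in Step 2, so their derivatives do too. This proves the assertions about $M$ and $\Gamma$.

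Since $\nu_\varepsilon=\nabla K_\varepsilon$, the mollified system is a smooth Hamiltonian system, and its cost is the action $\int(p\cdot\dot x-H_2^\varepsilon)dt$. For this system, (7) and (8) follow by differentiation and integration by parts. They pass to the limit by continuity of Young's integral. ∎

An *extremal* for $u\in\mathcal U$ is a characteristic with $x(0)=x^0$ and $p(1)=-\nabla g(x(1))$. It is *nondegenerate* if the shooting map $p(0)\mapsto p(1)+\nabla g(x(1))$ has an invertible derivative there.

**Lemma 2.4.** *For every $u\in\mathcal U$ and every smooth terminal cost, $P_2(u)$ has a solution, and every solution comes from an extremal.*

*Proof.* Allow the follower to use probability measures on $W$. The relaxed problem has the same value and has a solution, and each solution satisfies the maximum principle with an adjoint arc $p$; see [21]. The principle is normal because the endpoint is free. The optimal measure is thus concentrated, for a.e. $t$, on the maximizers defining $K(q(t,z(t))-\sigma(t))$. Since $q(t,z(t))$ is an arc, Lemma 2.2 shows that the maximizer is unique for a.e. $t$. ∎

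Already this lemma can fail for $\sigma=0$, as the data $\dot x=v\in\{-1,1\}$, $x^0=0$, $G=x^2$, $g=0$ show.

An extremal is determined by $u$ and its endpoint $y=x(1)$. For $\xi=(u,y)\in\mathcal U\times\mathbb R^d$, let $J_\pi(\xi)$ be the leader's cost along the characteristic ending at $(y,-\nabla g(y))$. Put $\operatorname{gap}_\pi(\xi)=J_2-V(u)$ if this characteristic is an extremal, and $\operatorname{gap}_\pi(\xi)=+\infty$ otherwise. Then $P_1(\pi)$ consists in minimizing $J_\pi$ subject to $\operatorname{gap}_\pi=0$.

By Theorem 2.3, $J_\pi$ is Lipschitz on bounded sets and continuous in $\pi$ uniformly on them. The value $V$ is continuous in $(u,\pi)$ by Gronwall's inequality. Hence the set $\{(\pi,\xi):\operatorname{gap}_\pi(\xi)=0\}$ is closed.

We now fix $h$ and $b$ and introduce the auxiliary value function
$$\psi(u,w)=\min_v\{J_2+\tfrac12|x(1)-w|^2\},\qquad w\in\mathbb R^d .$$
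It is continuous, and $\min_w\psi(u,w)=V(u)$.

**Proposition 2.5.** *There is $\varepsilon\in(0,\frac12)$ such that, on*
$$\Omega=\{(u,w)\in\mathcal U\times\mathbb R^d:\psi(u,w)<V(u)+\varepsilon\},$$
*the auxiliary problem has a unique solution, whose initial costate is continuous in $(u,w)$. Each derivative $\partial_w^\alpha\psi$ exists and is bounded on $\Omega$. Locally it is the restriction of a $C^{1,1}$ function on an open subset of $X$.*

*Proof.* For the characteristic starting at $(x^0,\omega)$, let $y(\omega)$ be its endpoint, $E(\omega)$ its cost $J_2$, and $T(\omega)=p(1)+\nabla g(y)$. Then $E\ge V(u)$, and (8) gives $dE=T\cdot dy$. By Lemma 2.4, a solution of the auxiliary problem at $(u,w)\in\Omega$ satisfies
$$y+T=w,\qquad E+\tfrac12|T|^2=\psi(u,w)<V(u)+\varepsilon .$$

Let $D_u=\{\omega:E+\frac12|T|^2<V(u)+\varepsilon\}$. The backward flow recovers $\omega$ from $(y,T)$ and is Lipschitz on bounded sets. Thus $D_u$ is bounded, and on it
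$$|Dy\,e|^2+|DT\,e|^2\ge c|e|^2 .$$
All constants here are independent of $u$ and $\varepsilon$.

At a point of $D_u$, a second difference of $E$ is at least $-2\varepsilon$. Taking step $\varepsilon^{1/3}$ gives $D^2E\ge-C\varepsilon^{1/3}I$. Since
$$D^2E(e,e)=Dy\,e\cdot DT\,e+T\cdot D^2y(e,e),\qquad|T|\le\sqrt{2\varepsilon},$$
we obtain $|D(y+T)e|^2\ge c|e|^2/2$ for small $\varepsilon$.

Suppose $y+T$ takes the same value at $\omega,\omega'\in D_u$. Then the values of $(y,T)$ differ by $O(\sqrt\varepsilon)$, so $|\omega-\omega'|\le C\sqrt\varepsilon$. For small $\varepsilon$, Taylor's formula forces $\omega=\omega'$. Thus $y+T$ is injective on $D_u$ and has a uniformly invertible derivative. The implicit function theorem and Theorem 2.3(i) give all the assertions. ∎

Note that $|w|<2R$ on $\Omega$. Let
$$\mathcal K=\{k\in C^\infty(\mathbb T):\|k\|_\infty<\varepsilon/4,\ \|D^2k\|_\infty<1/2\},\qquad h_k(y)=\min_w\{k(w)+\tfrac12|y-w|^2\}.$$
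The minimum is attained where $y=w+\nabla k(w)$, and there $\nabla h_k(y)=\nabla k(w)$. The map $k\mapsto h_k$ is a homeomorphism of $\mathcal K$ onto an open neighborhood of $0$ in $C^\infty(\mathbb T)$. Its inverse is $k(w)=\max_y\{h_k(y)-\frac12|y-w|^2\}$.

Replace $h$ by $h+h_k$ and interchange the minimizations over $v$ and $w$. The bilevel problem becomes
$$\min\ \widetilde J(u,w)+\rho\|\xi\|^2+\langle\ell,\xi\rangle\quad\text{s.t. }u\in\mathcal U,\quad w\in\operatorname{argmin}\Psi_{u,k},\tag{11}$$
where
$$\Psi_{u,k}=\psi(u,\cdot)+k,\qquad\xi=(u,w+\nabla k(w)).$$
Here $\widetilde J$ is the unperturbed cost of the leader along the auxiliary solution. It is bounded and continuous on $\Omega$ and does not depend on $k$. Every minimizer $w$ satisfies $\psi(u,w)\le V(u)+\varepsilon/2$. Problem (11) also makes sense for $k\in C^2(\mathbb T)$ obeying the same bounds.

Finally, $\nabla_w\psi=T$. Differentiating $\nabla\Psi_{u,k}(y+T)=T+\nabla k(y+T)$ in $\omega$ gives, at a minimizer,
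$$D^2\Psi_{u,k}\,D(y+T)=(I+D^2k)(DT+D^2h_k\,Dy).$$
The last factor is the derivative of the new shooting map. Hence *a response is nondegenerate exactly when the corresponding Hessian $D^2\Psi_{u,k}(w)$ is invertible.*

## 3. Nondegeneracy of the lower-level solutions

**Definition 3.1.** A feasible point $\bar\xi$ of $P_1(\bar\pi)$ is a *stable strategy* if $\xi_j\to\bar\xi$ whenever
$$\pi_j\to\bar\pi,\qquad\operatorname{gap}_{\pi_j}(\xi_j)\to0,\qquad\limsup J_{\pi_j}(\xi_j)\le J_{\bar\pi}(\bar\xi).$$

A stable strategy is the unique optimal strategy. The aim of this section is the following result.

**Theorem 3.2.** *For a dense set of $\pi\in\mathcal P$, there is a stable strategy $(u,y)$ such that every response to $u$ is nondegenerate.*

Four lemmas prepare the proof. We use Stegall's principle [19] in the following form: a lower semicontinuous function that is bounded below on a nonempty closed bounded subset of a Hilbert space attains its minimum after the addition of a suitable, arbitrarily small, continuous linear functional.

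Adding $\delta\|\xi-\bar\xi\|^2$ to the leader's cost amounts, up to a constant, to a change of $(\rho,\ell)$. Quadratic functions of $y$ added to $h$ are understood to be cut off outside $|y|\le R$ and extended periodically.

**Lemma 3.3.** *The parameters admitting a stable strategy form a residual subset of $\mathcal P$, and of each slice $\{b=\mathrm{const}\}$.*

*Proof.* We first prove density in each slice. Fix $\pi$. For $e=(e_0,e')\in\mathbb R^{1+d}$, let $\pi+e$ be obtained by adding $e_0|y|^2+e'\cdot y$ to $h$. Apply Stegall's principle to $J_{\pi+e}(\xi)+A|e|^2$ on
$$\{(\xi,e):|e|\le1,\ \operatorname{gap}_{\pi+e}(\xi)=0\}.$$
For large $A$, the minimizer $(\bar\xi,\bar e)$ has small $\bar e$. Starting from $\pi+\bar e$, add to the leader's cost the $\xi$-part of the linear functional and a small term $\delta\|\xi-\bar\xi\|^2$. We obtain $\bar\pi$ close to $\pi$ such that
$$J_{\bar\pi+e}(\xi)\ge J_{\bar\pi}(\bar\xi)+\delta\|\xi-\bar\xi\|^2-C|e|\tag{12}$$
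for small $e$ and all $\xi$ feasible for $\bar\pi+e$.

Let $\pi_j$ and $\xi_j=(u_j,y_j)$ be as in Definition 3.1. The corresponding processes are $\varepsilon_j$-optimal for the follower of $\bar\pi$, where $0<\varepsilon_j\to0$. Let $e_j$ represent $\sqrt{\varepsilon_j}\,|y-y_j|^2$ up to a constant, and let $y_j'$ be the endpoint of a response to $u_j$ for $\bar\pi+e_j$. Then $|y_j'-y_j|^2\le\sqrt{\varepsilon_j}$. Hence $J_{\bar\pi+e_j}(u_j,y_j')-J_{\pi_j}(\xi_j)\to0$, and (12) gives $\xi_j\to\bar\xi$. Thus $\bar\xi$ is stable.

Now let $\mathcal G_j$ be the union of the open sets $\mathcal N\subset\mathcal P$ for which there are $c\in\mathbb R$ and $\delta>0$ such that $\operatorname{val}<c$ on $\mathcal N$ and
$$\operatorname{diam}\{\xi:\operatorname{gap}_\pi(\xi)<\delta\text{ and }J_\pi(\xi)<c\text{ for some }\pi\in\mathcal N\}<1/j .$$
Suppose $\bar\xi=(\bar u,\bar y)$ is stable for $\bar\pi$. The diameter condition then holds near $\bar\pi$, with some $c>J_{\bar\pi}(\bar\xi)$. Adding a small positive multiple of $|y-\bar y|^2$ to $h$ makes $\bar y$ the only response to $\bar u$. Near the new parameter, all responses to $\bar u$ are close to $\bar y$, so $\operatorname{val}<c$. Thus $\mathcal G_j$ is open and meets each slice in a dense set.

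For $\pi\in\bigcap_j\mathcal G_j$, minimizing sequences are Cauchy. Their limit is optimal, and the diameter conditions show that it is stable. ∎

A *flat curve* of a function $\Psi$ at $w$ is a smooth curve $\gamma$ with $\gamma(0)=w$ and $\gamma'(0)\ne0$ such that $\nabla\Psi\circ\gamma$ vanishes to infinite order at $0$. The next lemma excludes flat curves for all controls of the leader at once.

**Lemma 3.4.** *For $k$ in an open dense subset of $\mathcal K$, there is no $(u,w)\in\Omega$ such that $\Psi_{u,k}$ has a flat curve at $w$.*

*Proof.* Fix $k\in\mathcal K$ and an integer $r\ge2$. Let $\Pi_s$ be the space of polynomials on $\mathbb R^d$ of degree at most $s$, and choose $s>\dim\Pi_{r+1}$. Let $B_0$ consist of the $P\in\Pi_{s+1}$ such that $\nabla P(\gamma(\tau))=O(\tau^{s+1})$ along some regular curve with $\gamma(0)=0$.

We may take one coordinate of $\gamma$ to be $\tau$ and the others to be polynomials of degree at most $s$. This leaves $(d-1)s$ parameters. For fixed $\gamma$, the condition imposes $d(s+1)$ independent linear equations on $P$. Indeed, if $\gamma_1(\tau)=\tau$ and $a(\tau)$ is any smooth vector function, then
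$$\int_0^{w_1}a\cdot\gamma'\,d\tau+a(w_1)\cdot(w-\gamma(w_1))$$
has gradient $a(\tau)$ at $\gamma(\tau)$.

Thus $B_0$ is semialgebraic of codimension at least $s+d$. Taking closures preserves the dimension of semialgebraic sets [3], so $B=\overline{B_0+\Pi_{r+1}}$ has codimension greater than $d$. By Thom's jet transversality theorem [10], there is $\chi\in C^\infty(\mathbb T)$ whose Taylor polynomial of degree $s+1$ lies outside $B$ at every point. By compactness, these polynomials stay a positive distance from $B$.

Put $k_j(w)=k(w)+j^{-r-1}\chi(jw)$. Then $k_j\to k$ in $C^r$. Suppose that $\|k'-k_j\|_{C^{s+1}}<1$ and that $\Psi_{u,k'}$ has a flat curve at $w$, where $(u,w)\in\Omega$. The Taylor polynomial at $e=0$ of
$$j^{r+1}\Psi_{u,k'}(w+e/j)=\chi(jw+e)+j^{r+1}\big(\psi(u,\cdot)+k+k'-k_j\big)(w+e/j)$$
then belongs to $B_0$. By Proposition 2.5, the coefficients of the last term in degrees $r+2,\dots,s+1$ are $O(1/j)$, uniformly in $u,w,k'$. So a Taylor polynomial of $\chi$ lies within $O(1/j)$ of $B$. This is impossible for large $j$. Since $r$ was arbitrary, the lemma follows. ∎

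Let $\mathcal A$ be the countable ring of polynomials, with integer coefficients, in the partial derivatives of a function $\Psi$. For given $\Psi$, each element of $\mathcal A$ is a function of $w$.

**Lemma 3.5.** *If $w$ is a critical point of a smooth function $\Psi$ with no flat curve at $w$, there is $Q\in\mathcal A^d$ such that $Q(w)=0$ and $DQ(w)$ is invertible.*

*Proof.* Choose $Q_1,\dots,Q_r\in\mathcal A$ that vanish at $w$ and have independent gradients there, with $r$ maximal. Suppose $r<d$. Cramer's rule gives a vector field $Y$ with components in $\mathcal A$ such that $Y(w)\ne0$ and $YQ_i\equiv0$ for all $i$.

If $Q\in\mathcal A$ vanishes at $w$, then by maximality $\nabla Q(w)$ lies in the span of the $\nabla Q_i(w)$. Hence $YQ\in\mathcal A$ also vanishes at $w$. By induction, $Y^j\partial_i\Psi(w)=0$ for all $i,j$. The integral curve of $Y$ through $w$ is therefore flat, a contradiction. ∎

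The next lemma restricts the equations that optimal strategies can satisfy throughout an open set of parameters. Let $s>d/2+5$. Let $O$ be the product of an open ball in $\mathcal H^s$ and a nonempty open subset of $\mathbb R\times X$. Assume that the functions in the closed ball satisfy the bounds defining $\mathcal K$. Let $\mathcal T$ be the set of triples $\tau=(u,w,k)$ with $k$ in the closed ball and $(u,w)$ feasible for (11).

**Lemma 3.6.** *Let $\Sigma\subset\mathcal T$ be closed. Suppose that, for a dense set of $(k,\rho,\ell)\in O$, problem (11) has a solution with $(u,w,k)\in\Sigma$. Then there are $\bar\tau=(\bar u,\bar w,\bar k)\in\Sigma$ and a linear functional $L$ on $\mathcal H^s$ with the following property. If $\Lambda$ is a continuous linear functional on $X\times\mathcal H^s$ and $\Lambda(\tau-\bar\tau)=O(\|\tau-\bar\tau\|^2)$ on $\Sigma$, then, for some $C$,*
$$|\Lambda(0,0,\eta)|\le CL(\eta)\quad\text{for all }\eta\in C^\infty(\mathbb T)\text{ with }\eta\ge0,\ \eta(\bar w)=0.\tag{13}$$

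*Proof. Step 1.* In the coordinates $(\xi,k)$, the set $\mathcal T$ is closed and bounded. Choose $(k^\circ,\rho^\circ,\ell^\circ)\in O$. Apply Stegall's principle to the objective of (11) plus $A\|k-k^\circ\|^2$. For large $A$, the minimizer $\bar\tau$ has $\bar k$ in the open ball.

Add to the objective the $\xi$-part of the linear functional and a small term $\delta\|\xi-\bar\xi\|^2$. The resulting objective $J$ still has its parameters in $O$. For some continuous linear functional $L$,
$$J(\tau)\ge J(\bar\tau)+\delta\|\xi-\bar\xi\|^2-L(k-\bar k)-A\|k-\bar k\|^2\quad\text{on }\mathcal T.\tag{14}$$

*Step 2.* Let $(k,\rho',\ell')\in O$ have objective $J'$, and suppose $(\bar u,\bar w,k)\in\mathcal T$. We claim that there are $\tau_j\in\Sigma$ with
$$k_j\to k,\qquad\limsup J'(\tau_j)\le J'(\bar u,\bar w,k).\tag{15}$$
Take a smooth $\eta^\circ\ge0$ on $\mathbb T$ that vanishes only at $\bar w$. For large $j$, the point $\bar w$ is the only minimizer of $\Psi_{\bar u,k+\eta^\circ/j}$. Choose $(k_j,\rho_j,\ell_j)$ in the dense set, within $1/j$ of $(k+\eta^\circ/j,\rho',\ell')$, and so close to it that $\Psi_{\bar u,k_j}$ has a minimizer $w_j'$ within $1/j$ of $\bar w$. Let $\tau_j\in\Sigma$ be optimal for this parameter. Comparison with $(\bar u,w_j')$ proves (15).

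Taking $k=\bar k$ and $J'=J$, we see from (14) that $\tau_j\to\bar\tau$. Hence $\bar\tau\in\Sigma$.

*Step 3.* The relation $y=w+\nabla k(w)$ gives
$$w-\bar w=(I+D^2\bar k(\bar w))^{-1}\big(y-\bar y-\nabla(k-\bar k)(\bar w)\big)+O(|y-\bar y|^2+\|k-\bar k\|^2).$$
Substituting this in $\Lambda$, we obtain continuous linear functionals $\Lambda_1,\Lambda_2$ with
$$|\Lambda_1(\xi-\bar\xi)+\Lambda_2(k-\bar k)|\le C_1(\|\xi-\bar\xi\|^2+\|k-\bar k\|^2)\quad\text{on }\Sigma.\tag{16}$$
Away from $\bar\tau$, this holds after enlarging $C_1$. Moreover, $\Lambda_2(\eta)=\Lambda(0,0,\eta)$ whenever $\nabla\eta(\bar w)=0$.

Let $\eta$ be as in (13), and put $k=\bar k+t\eta$ with small $t>0$. Then $(\bar u,\bar w,k)\in\mathcal T$, and this triple has the same $\xi$ and the same cost as $\bar\tau$. Fix $\lambda\in(0,\delta/C_1]$ so small that the objectives $J'=J\pm\lambda\Lambda_1$ have their parameters in $O$. Combining (14), (15), and (16) gives
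$$0\ge\limsup\big\{J(\tau_j)-J(\bar\tau)\pm\lambda\Lambda_1(\xi_j-\bar\xi)\big\}\ge-tL(\eta)\mp\lambda t\Lambda_2(\eta)-(A+\delta)t^2\|\eta\|^2 .$$
Divide by $t$ and let $t\downarrow0$ to obtain $\lambda|\Lambda_2(\eta)|\le L(\eta)$. ∎

*Proof of Theorem 3.2.* Suppose that a neighborhood of some $\pi$ contains no parameter of the required kind. Keep $b$ fixed, and use the coordinates $(k,\rho,\ell)$ of (11) near $\pi$. By Lemmas 3.3 and 3.4, a residual set of these parameters has three properties:

- there is an optimal $(u,w)$;
- $\Psi_{u,k}$ has no flat curve at any of its minimizers;
- some minimizer $w'$ has a singular Hessian.

If $w'=w$, the triple $(u,w,k)$ belongs to a set of the following type, indexed by integers $r,i\ge1$.

*Type I.* The Hessian $D^2\Psi_{u,k}(w)$ has exactly $r$ zero eigenvalues, and its other eigenvalues are at least $1/i$.

If $w'\ne w$, Lemma 3.5 places the triple in a set of the following type. It is indexed by $Q\in\mathcal A^d$, an integer $i\ge1$, and a closed ball $D$ with rational center and radius.

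*Type II.* We have $\operatorname{dist}(w,D)\ge1/i$ and $\psi(u,\cdot)\le V(u)+3\varepsilon/4$ on $D$. The map $Q_{u,k}$ formed from $\Psi_{u,k}$ satisfies
$$|Q_{u,k}(w_1)-Q_{u,k}(w_2)|\ge|w_1-w_2|/i\quad\text{on }D.$$
It has a zero $w'\in D$ at which $\nabla\Psi_{u,k}=0$ and $\det D^2\Psi_{u,k}=0$.

There are countably many such sets. By Baire's theorem, one of them, $\Sigma$, contains an optimal triple for a dense subset of some nonempty open set of parameters. For large $s$, this open set contains all smooth elements of a set $O$ as in Lemma 3.6, and the conditions defining $\Sigma$ are closed in $\mathcal T$. Let $\bar\tau$ and $L$ be given by that lemma.

Suppose $\Sigma$ is of type I. Let $e$ be a unit vector in the kernel of the Hessian at $\bar\tau$. Let $e(\tau)$ be its spectral projection onto the eigenspaces of $D^2\Psi_{u,k}(w)$ with eigenvalues below $1/(2i)$. The function
$$\Theta(\tau)=D^3\Psi_{u,k}(w)\big(e(\tau),e(\tau),e(\tau)\big)$$
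extends to a $C^{1,1}$ function near $\bar\tau$. It vanishes on $\Sigma$, because at a minimizer the third derivative vanishes along the kernel of the Hessian. Thus $\Lambda=D\Theta(\bar\tau)$ satisfies the hypothesis of Lemma 3.6, and
$$\Lambda(0,0,\eta)=D^3\eta(\bar w)(e,e,e)\quad\text{if }D^2\eta(\bar w)=0 .$$
Put $w^\circ=\bar w$. Choose a smooth $\eta_0\ge0$, supported near $\bar w$ and equal to $|w-\bar w|^2$ close to $\bar w$.

Suppose $\Sigma$ is of type II. Let $w^\circ$ be the zero of $Q_{\bar u,\bar k}$ in $D$, and let $e$ be a unit vector in the kernel of the Hessian there. For $\tau\in\Sigma$ near $\bar\tau$,
$$|w'-w^\circ|\le i\,|Q_{u,k}(w^\circ)|\le C\|\tau-\bar\tau\| .$$
Expand the equation $e\cdot\nabla\Psi_{u,k}(w')=0$ about $(\bar u,w^\circ,\bar k)$. The term linear in $w'-w^\circ$ vanishes by the choice of $e$. The remaining linear part $\Lambda$ satisfies the hypothesis of Lemma 3.6, and
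$$\Lambda(0,0,\eta)=e\cdot\nabla\eta(w^\circ).$$
Choose a smooth $\eta_0\ge0$, supported near $w^\circ$, equal to $1$ close to $w^\circ$, and zero at $\bar w$.

In either case, extend the functions
$$\eta_\pm(w)=\eta_0(w)\big(1\pm\sin(j\,e\cdot(w-w^\circ))\big)$$
periodically. They are admissible in (13), so
$$|\Lambda(0,0,\eta_+-\eta_-)|\le CL(\eta_++\eta_-)=2CL(\eta_0).$$
The left side equals $12j$ for type I and $2j$ for type II. Letting $j\to\infty$ gives a contradiction. ∎

## 4. Necessary conditions for optimality

We can now state the main result.

**Theorem 4.1.** *Assume* (A1)–(A3), *and let $\sigma$ be regularizing. There is an open dense set $\mathcal O\subset\mathcal P$ such that the following hold for every $\pi\in\mathcal O$.*

(a) *If $(x^*,u^*,v^*)$ is an optimal strategy of $P_1(\pi)$, then $P_2(u^*)$ has finitely many solutions. Their extremals $z_i=(x_i,p_i)$, $i=0,\dots,N$, are all nondegenerate.*

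(b) *Let $z_0$ correspond to $(x^*,v^*)$, and form $M$ and $\Gamma$ along $z_0$ as in Theorem 2.3. There is a unique continuous path $\zeta=(\zeta_x,\zeta_p)$ with $[\zeta]<\infty$ satisfying*
$$d\zeta=\mathbb J(dM\,\zeta-d\Gamma),\qquad\zeta_x(0)=0,\qquad-\zeta_p(1)=D^2g(x^*(1))\zeta_x(1)+\nabla f(x^*(1)).\tag{17}$$
*There are $\mu_1,\dots,\mu_N\ge0$ such that, for a.e. $t$, the point $u^*(t)$ maximizes over $u\in U$ the function*
$$\begin{aligned}H_1(t,u)={}&\zeta(t)\cdot\nabla_zH_0(t,z_0(t),u)-F_0(t,x^*(t),u)\\&+\sum_{i=1}^N\mu_i\big\{H_0(t,z_0(t),u)-H_0(t,z_i(t),u)\big\}.\end{aligned}\tag{18}$$

(c) *There is $\mu\ge0$ such that, for every $u\in\mathcal U$ and every extremal for $u$,*
$$J_1+\mu\,(J_2-V(u))\ge\operatorname{val}(\pi).$$

*Moreover, for $\pi$ in a residual subset of $\mathcal O$, the problem $P_1(\pi)$ has exactly one optimal strategy.*

The coefficient of $F_0$ in (18) is $-1$, so the principle is normal. Equation (17) is the counterpart of the adjoint system of [6], and the sum in (18) takes the place of the generalized gradient of $V$ in [22]. Part (c) is the dynamic form of partial calmness for the combined program [23].

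We first describe the problem near a parameter $\pi^\circ$ with the properties in Theorem 3.2. Let $\xi^\circ=(u^\circ,y^\circ)$ be its stable strategy. The endpoints of the responses to $u^\circ$ form a compact set of isolated points. List them as $y_0^\circ=y^\circ,y_1^\circ,\dots,y_N^\circ$.

By the implicit function theorem, these responses continue to locally unique nondegenerate extremals $z_i(u,\pi)$, with endpoints $y_i(u,\pi)$. The branches are defined for $\pi$ in a neighborhood $\mathcal N$ of $\pi^\circ$ and for $u$ in
$$\mathcal U_r=\{u\in\mathcal U:\|u-u^\circ\|\le r\}.$$
The feasible set is closed and the endpoints are bounded. Hence, for small $r$ and $\mathcal N$, every response is one of the branches.

Let $V_i$ be the follower's cost along $z_i$, and put
$$c(u,\pi)=J_\pi(u,y_0(u,\pi)),\qquad e_i(u,\pi)=V_0-V_i .$$
Then $\operatorname{gap}_\pi(u,y_0)=\max\{0,e_1,\dots,e_N\}$. These functions are Lipschitz in $u$, and continuous in $\pi$ uniformly in $u$. By stability, after shrinking $\mathcal N$ there is $\delta>0$ such that, for $\pi\in\mathcal N$,
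$$\operatorname{gap}_\pi(u,y)<\delta,\quad J_\pi(u,y)<\operatorname{val}(\pi^\circ)+\delta\quad\Longrightarrow\quad\|u-u^\circ\|<r/2,\quad y=y_0(u,\pi).\tag{19}$$

By Theorem 2.3(ii), $c$ and $e_i$ extend to mixtures with small weights, with uniformly bounded second derivatives in the weights. If $\|u-u^\circ\|<r/2$, their values at such a mixture are limits of their values at controls in $\mathcal U_r$. Let $c'(u;u')$ and $e_i'(u;u')$ be their derivatives at weight zero when $u$ is mixed with $u'$. These derivatives are continuous in $(u,\pi)$. We claim that
$$\begin{aligned}e_i'(u;u')&=\int_0^1\{\Delta H_0(t,z_i)-\Delta H_0(t,z_0)\}\,dt,\\ c'(u;u')&=\int_0^1\{\Delta F_0(t,x_0)-\zeta\cdot\nabla_z\Delta H_0(t,z_0)\}\,dt,\end{aligned}\tag{20}$$
where $\zeta$ solves (17) along $z_0(u,\pi)$.

The first formula follows from (8) and the boundary conditions of an extremal. The homogeneous version of (17) is the linearized shooting problem, so nondegeneracy makes (17) uniquely solvable. Since $M$ is symmetric, (7) and (17) give
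$$d(\zeta_x\cdot\delta p-\zeta_p\cdot\delta x)=-\delta z\cdot d\Gamma-\zeta\cdot\nabla_z\Delta H_0\,dt .$$
The expression in parentheses vanishes at $t=0$. At $t=1$ it equals $\nabla f\cdot\delta x(1)$, because $\delta p(1)=-D^2g\,\delta x(1)$. Integrating and using (8) proves the second formula.

The constraint qualification that remains is a dynamic analogue of the directional inequality in [1]. It too can be obtained by perturbation.

**Lemma 4.2.** *For a dense set of parameters, there are a stable strategy $(\bar u,\bar y)$, with all responses to $\bar u$ nondegenerate, and a control $\hat u\in\mathcal U$ such that*
$$e_i'(\bar u;\hat u)<0\quad\text{for every competing response }i.\tag{21}$$

*Proof.* Start from $\pi^\circ$ as above. If $N=0$, there is nothing to prove. Otherwise put $e(u)=\max_ie_i(u,\pi^\circ)$. Apply Stegall's principle, with a linear functional of norm less than $1/A$, to $c(u,\pi^\circ)+Aa^2$ on
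$$\{(u,a)\in\mathcal U_r\times[-1,1]:e(u)\le a\}.$$
This set contains $(u^\circ,0)$. Thus, as $A\to\infty$, the minimizer $(\bar u,\bar a)$ satisfies $\bar a\to0$ and $\limsup c(\bar u,\pi^\circ)\le\operatorname{val}(\pi^\circ)$.

Fix a large $A$, and put $\bar\xi=(\bar u,y_0(\bar u,\pi^\circ))$. Add to the leader's cost the $u$-part of the linear functional and a small term $\delta_1\|\xi-\bar\xi\|^2$. The new cost $\bar c$ on branch $0$ satisfies, for some $\lambda\in\mathbb R$,
$$\bar c(u)\ge\bar c(\bar u)+\delta_1\|u-\bar u\|^2-\lambda(a-\bar a)-A(a-\bar a)^2\tag{22}$$
whenever $u\in\mathcal U_r$, $|a|\le1$, and $e(u)\le a$.

Choose $\chi\in C^\infty(\mathbb T)$ equal to $1$ near $y_0^\circ$ and to $0$ near the other $y_i^\circ$. We may assume that $r$ was chosen so small that all branches lie in these neighborhoods on a final interval $I=[1-\theta,1]$, for small $\theta$.

Fix two distinct points of $U$. On $I$, let $\hat u(t)$ be the one farther from $\bar u(t)$, choosing the first in case of a tie. Off $I$, put $\hat u=\bar u$. Then $|\hat u-\bar u|$ is bounded away from zero on $I$. Define
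$$\beta(t)=C_0\big(1+\|b(t,\cdot)\|_\infty\big)(\hat u(t)-\bar u(t)).$$
Choose $C_0$, independently of $\theta$, so large that
$$\beta\cdot(\hat u-\bar u)>|\Delta H_0(t,z_i)-\Delta H_0(t,z_0)|\quad\text{on }I,\ \text{for all }i,\tag{23}$$
where $\Delta$ refers to $\bar u$ and $\hat u$. As $\theta\to0$, we have $\|\beta\|_2\to0$. We may therefore assume $A\|\beta\|_2^2\le\delta_1/2$.

Make three further changes:

- subtract $\chi(x)\beta(t)$ from $b$;
- subtract $(\bar a-\langle\beta,\bar u\rangle)\chi$ from $h$;
- add $\lambda\langle\beta,u\rangle$ to the leader's cost.

Call the resulting parameter $\bar\pi$. Taking first $A$ large and then $\delta_1$ and $\theta$ small, we can make $\bar\pi$ arbitrarily close to $\pi^\circ$, with $J_{\bar\pi}(\bar\xi)<\operatorname{val}(\pi^\circ)+\delta$.

The branches are unchanged, since $\chi$ is locally constant along them on $I$. Each $e_i$ is reduced by $\bar a+\langle\beta,u-\bar u\rangle$. Hence $\bar\xi$ is feasible for $\bar\pi$, the responses to $\bar u$ are nondegenerate, and (23) gives (21).

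It remains to check stability. Let $\pi_j\to\bar\pi$ and $\xi_j$ be as in Definition 3.1. By (19), $\xi_j$ eventually lies on branch $0$, with $u_j\in\mathcal U_r$. Therefore
$$e(u_j)\le\bar a+\langle\beta,u_j-\bar u\rangle+o(1).$$
Using the right side as $a$ in (22), we obtain
$$J_{\pi_j}(\xi_j)-J_{\bar\pi}(\bar\xi)\ge\tfrac12\delta_1\|u_j-\bar u\|^2+o(1).$$
Thus $\xi_j\to\bar\xi$. ∎

*Proof of Theorem 4.1.* Let $\pi^\circ$ now be any parameter furnished by Lemma 4.2, and use the local notation above. We prove (a)–(c) on an open neighborhood of $\pi^\circ$. The union of these neighborhoods is the required set $\mathcal O$.

*Step 1.* By (21), we may choose $r$ and $\mathcal N$ so that $e_i'(u;\hat u)\le-2\gamma<0$ on $\mathcal U_r\times\mathcal N$. There is then $s_0>0$ such that mixing $u$ with $\hat u$, with weight $s\le s_0$, lowers each $e_i$ by at least $\gamma s$ and raises $c$ by at most $Cs$.

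If $\gamma s>\operatorname{gap}_\pi(u,y_0)$, all the $e_i$ become negative. They stay negative when the mixture is approximated by ordinary controls. Consequently
$$\operatorname{val}(\pi)\le c(u,\pi)+(C/\gamma)\operatorname{gap}_\pi(u,y_0(u,\pi))\tag{24}$$
whenever $\|u-u^\circ\|<r/2$ and the gap is less than $\gamma s_0$. If $N=0$, this is immediate.

Take $\delta\le\gamma s_0$ in (19). Applying (24) with $u=u^\circ$, we may shrink $\mathcal N$ so that $\operatorname{val}(\pi)<\operatorname{val}(\pi^\circ)+\delta$ on $\mathcal N$.

*Step 2.* Let $\pi\in\mathcal N$. Every optimal strategy satisfies the hypotheses of (19). All responses to its control $u^*$ are therefore among the branches, which proves (a).

For (c), it suffices to consider extremals with $J_1<\operatorname{val}(\pi)$. If the gap is less than $\delta$, then (19) and (24) give the inequality for $\mu\ge C/\gamma$. If the gap is at least $\delta$, the inequality holds for large $\mu$, because $J_1$ is bounded below.

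*Step 3.* Let $u^*$ be optimal, and retain only the indices with $e_i(u^*,\pi)=0$. Consider the convex hull of the vectors
$$\big(c'(u^*;u'),\,(e_i'(u^*;u'))_i\big),\qquad u'\in\mathcal U .$$
It does not meet the open negative orthant. Otherwise a mixture with small weights would make all the $e_i$ negative and would lower $c$. An ordinary control approximating it would contradict optimality.

By separation, there are $\lambda\ge0$ and $\mu_i\ge0$, not all zero, such that
$$\lambda c'(u^*;u')+\sum_i\mu_ie_i'(u^*;u')\ge0\quad\text{for all }u'\in\mathcal U.\tag{25}$$
Taking $u'=\hat u$ shows that $\lambda>0$, and we normalize $\lambda=1$. By (20), inequality (25) reads
$$\int_0^1H_1(t,u'(t))\,dt\le\int_0^1H_1(t,u^*(t))\,dt .$$
Let $u'$ equal a point of a countable dense subset of $U$ on an arbitrary measurable set, and equal $u^*$ elsewhere. This gives the pointwise maximum condition and proves (b).

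The final assertion of the theorem follows from Lemma 3.3. ∎

We close by showing that $N$ cannot be bounded in terms of the dimensions, and that the sum in (18) cannot be omitted.

**Example.** Let $d=n=m=1$, $U=[-1,1]$, $W=\{-1,1\}$, $\dot x=v$, and $x^0=0$. Fix $N\ge1$ and a regularizing $\sigma$.

If the follower's running cost is $\sigma(t)v$, a characteristic has constant $p$ and endpoint
$$y(p)=\int_0^1\operatorname{sign}(p-\sigma(t))\,dt .$$
This function is smooth and increases from $-1$ to $1$, so $y'>0$ on an open interval $I$. The least cost $E(y)$ of reaching $y$ is bounded. It is smooth on $y(I)$, with $E'(y(p))=p$. Choose $g$ so that $E+g$ has exactly $N+1$ global minimizers $y_0,\dots,y_N$, all in $y(I)$ and all with positive second derivative. The corresponding extremals are nondegenerate.

For $i=1,\dots,N$, let $\chi_i$ be smooth, equal to $1$ near $y_i$ and to $0$ near the other minimizers. Let $\beta_1,\dots,\beta_N$ be bounded orthonormal functions supported close to $t=1$. Take
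$$G_0=u\sum_i\beta_i(t)\chi_i(x),\qquad F=Au^2+u\sum_i\beta_i(t).$$
Let $f\ge0$ be smooth, equal to $0$ near $y_0$ and to $1$ near the other minimizers. For $\pi=0$ and small $u$, the branches do not depend on $u$, and $e_i(u)=-\langle\beta_i,u\rangle$.

For large $A$, the strategy $(0,y_0)$ is stable. Indeed, along a sequence as in Definition 3.1 we have $\|u\|\le\sqrt N/A+o(1)$, so the extremal is eventually one of the branches. Since $J_1\ge f-N/(4A)-o(1)$, it is branch $0$. Then $\langle\beta_i,u\rangle\ge-o(1)$, whence $A\|u\|^2\le o(1)$. Condition (21) holds with $\hat u$ a small positive multiple of $\sum\beta_i$. The proof of Theorem 4.1 therefore applies near $\pi=0$.

Now let $\pi_j\to0$ have optimal controls $u_j$. Then $u_j\to0$. Take multipliers as in (b), and set $\mu_i=0$ for branches that are not responses. Testing (25) with $\hat u$ shows that the multipliers are bounded. Every limit satisfies
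$$A\|u'\|^2+\sum_i(1-\mu_i)\langle\beta_i,u'\rangle\ge0\quad\text{for all }u'\in\mathcal U,$$
which forces $\mu_i=1$ for all $i$. Hence, for all $\pi$ near $0$, every optimal strategy leaves the follower with exactly $N+1$ responses, and all $N$ multipliers are positive.
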